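# The Ghost-Variable Threshold for Verifying Uninterpreted While Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathur, Madhusudan and Viswanathan showed that verification is decidable for uninterpreted programs whose executions can be made coherent with a constant number of ghost variables. We determine, for non-recursive programs, how fast this number may grow with the length $n$ of the execution. Fix a signature with at least three unary symbols whose largest arity $r\ge2$ is attained by $q$ symbols. The threshold is
$$\Lambda(n)=\Big(\frac{r\log n}{q\log\log n}\Big)^{1/r}.$$
A program that needs at most $(1-\varepsilon)\Lambda(n)$ ghosts in fact needs only constantly many, and can be verified. For programs that need at most $(1+\varepsilon)\Lambda(n)$ ghosts, verification is undecidable. For unary signatures with at least four symbols, the same holds up to constant factors. Over all these signatures, it is undecidable whether a program is $k$-coherent for some $k$. For a given $k$, the question is PSPACE-complete in unary and EXPSPACE-complete in binary.

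## 1 Introduction

Verifying programs over uninterpreted functions is undecidable. Mathur, Madhusudan and Viswanathan [1] identified a decidable class, the *coherent* programs, which never discard a term that a later step depends on. They enlarged it to the *$k$-coherent* programs, whose executions become coherent when $k$ write-only *ghost variables* save such terms. Since $k$-coherence is decidable, they suggest raising $k$ until the test succeeds and then verifying the program.

This method invites two questions. Can one tell whether the search for $k$ will end? And must the number of ghosts be constant? Every single execution becomes coherent with enough ghosts. So each program $P$ has a *ghost function* $\gamma_P(n)$, the number of ghosts that suffices for its executions of length at most $n$. The theorem of [1] covers bounded $\gamma_P$, and one might hope to extend it to slowly growing $\gamma_P$.

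Our first contribution shows that no such extension is possible. An unbounded ghost function must grow at least like $\Lambda(n)$. Once the signature has a few unary symbols, verification is already undecidable at that rate. When some symbol has arity at least two, the two bounds agree in the leading constant.

Each bound faces an obstacle. The growth bound is a pumping argument, but the summary of an execution over $w$ stored terms can require order $w^{2r-1}\log w$ bits, which gives the wrong exponent. Most of these bits describe conditional equalities, and we exploit the fact that any one continuation uses fewer than $w$ of them.

For undecidability, the obstacle is that coherence constrains *all* executions, including infeasible ones that ignore the outcome of every test. We therefore store data in finite algebras that collapse when a false equation is assumed. After a collapse, the simulation cannot allocate any more data.

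Our second contribution concerns recognizing $k$-coherence. Termination of the search for $k$ is undecidable. Each individual test, for which [1] uses exponential space, can be done in polynomial space.

In summary, for non-recursive programs over a fixed signature with three unary symbols and at least one more symbol:

- We prove that $\gamma_P$ is either bounded or $\Omega(\Lambda)$, and that verification is undecidable for $\gamma_P=O(\Lambda)$. The constants match when $r\ge2$.
- We prove that the existence of a suitable $k$ is undecidable, and that the least $k$ has no computable bound.
- We determine the complexity of deciding $k$-coherence for a given $k$.

Section 2 gives definitions and states the results. Section 3 proves the growth bound, and Section 4 the undecidability results. Section 5 treats the complexity of $k$-coherence. Sections 6 and 7 discuss related work and open cases. Three proofs are deferred to the appendix.

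## 2 The Ghost Function and Summary of Results

Fix a finite signature $\Sigma$ of function symbols. Let $r\ge1$ be its largest arity and $q$ the number of symbols of arity $r$, and define $\Lambda$ as in the abstract. We call $\Sigma$ *rich* if it has three unary symbols and at least one further symbol. Logarithms are binary.

### 2.1 Programs and Executions

We follow [1]. Programs over a finite set $V$ of variables are built from **skip**, $x:=y$, $x:=f(\mathbf z)$ and $\mathbf{assume}(b)$ by sequencing, **if** and **while**. Conditions $b$ have the form $x=y$ or $x\ne y$.

An *execution* is a word of assignments and assumes. The *complete executions* of $P$ form the regular language obtained by reading a conditional as $\mathbf{assume}(b)S_1+\mathbf{assume}(\neg b)S_2$ and a loop as $(\mathbf{assume}(b)S)^*\mathbf{assume}(\neg b)$. Their prefixes are the *partial executions*, which are accepted by an NFA with $O(|P|)$ states.

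Each variable initially stores its own constant, and assignments build terms. Let $\mathrm{Terms}(\rho)$ be the set of terms stored at some time during $\rho$. Let $\cong_\rho$ be the congruence generated by the equalities that $\rho$ assumes. The execution is *feasible* if none of its disequalities relates congruent terms. As in [1], we take the postcondition to be false. The *verification problem* then asks whether all complete executions are infeasible.

### 2.2 Coherence and Ghost Variables

A term is *held* after $\sigma$ if some variable stores a $\cong_\sigma$-congruent term. An execution is *coherent* if every prefix $\sigma a$ satisfies two conditions.

- **Memoizing.** If $a$ is $x:=f(\mathbf z)$ and its result is congruent to a member of $\mathrm{Terms}(\sigma)$, then that result is held after $\sigma$.
- **Early assumes.** If $a$ is $\mathbf{assume}(x=y)$, then every member of $\mathrm{Terms}(\sigma)$ that is a superterm, modulo $\cong_\sigma$, of the term in $x$ or in $y$ is held after $\sigma$.

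An execution is *$k$-coherent* if it can be made coherent by inserting assignments $g:=x$, where $x\in V$ and $g$ is one of $k$ initially undefined ghost variables. Write $\mathrm{gh}(\rho)$ for the least such $k$.

**Definition 1.** The *ghost function* of $P$ is
$$\gamma_P(n)=\max\{\mathrm{gh}(\rho):\rho\text{ is a partial execution of }P,\ |\rho|\le n\}.$$

Thus $P$ is $k$-coherent in the sense of [1] exactly when $\gamma_P(n)\le k$ for all $n$.

### 2.3 Main Results

**Result #1.** *Over any signature, $\gamma_P$ is bounded or $\Omega(\Lambda(n))$. If $r\ge2$, it is bounded or at least $(1-o(1))\Lambda(n)$.* (Corollary 7)

**Result #2.** *Let $\Sigma$ be rich, $r\ge2$ and $0<\varepsilon<1$. Verification is decidable under the promise that $\gamma_P(n)\le(1-\varepsilon)\Lambda(n)$ for large $n$. It is undecidable with $1+\varepsilon$ in place of $1-\varepsilon$. For rich $\Sigma$ with $r=1$, this holds with two positive constants in place of $1\mp\varepsilon$.* (Corollary 14)

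**Result #3.** *Over a rich signature, it is undecidable whether a program is $k$-coherent for some $k$. The least such $k$ has no computable bound in $|P|$.* (Corollary 12)

**Result #4.** *Over a rich signature, deciding $k$-coherence is PSPACE-complete for $k$ in unary and EXPSPACE-complete for $k$ in binary.* (Theorem 13)

## 3 A Gap in the Number of Ghost Variables

We show that a program that is not $k$-coherent has a short execution witnessing this. We first describe $\mathrm{gh}$ by local conditions, and then pump.

### 3.1 Windows

The *graph* of $\rho$ has as nodes the $\cong_\rho$-classes of $\mathrm{Terms}(\rho)$. Each computed term $f(\mathbf t)$ contributes an *edge* $f(\mathbf u)=v$. Its *arguments* $\mathbf u$ are the classes of $\mathbf t$, and its *value* $v$ is the class of $f(\mathbf t)$. Write $u\to v$ if $u$ is an argument of an edge with value $v$. Reachability means $\to^*$.

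The following facts about congruence closure are standard [9]. The appendix has a proof.

**Lemma 1.**

1. The letter $x:=f(\mathbf z)$ recomputes a term exactly when the corresponding edge exists. Otherwise it adds that edge, with a fresh node as its value.
2. On computed terms, being a superterm modulo the congruence coincides with reachability.
3. The letter $\mathbf{assume}(x=y)$ takes the quotient by the least equivalence that relates its operands and relates the values of any two $f$-edges with related arguments. Only nodes reachable from the operands are merged.

An assignment *needs* the node it recomputes, if there is one. An equality assume *needs* all nodes reachable from its operands. Other letters need nothing. Coherence says that needed nodes are held. By Lemma 1:

> (†) If a node is neither held before a letter nor needed by it, then its image is not held afterwards.

Fix $\sigma=a_1\cdots a_n$. Let $G_i$ be the graph after $i$ letters and $\pi_i:G_i\to G_{i+1}$ the natural map. Let $H_i$ be the set of nodes held by program variables, and $N_i$ the set needed by $a_{i+1}$.

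**Definition 2.** A *window sequence* for $\sigma$ consists of sets $W_i\supseteq H_i$ of nodes of $G_i$, for $0\le i\le n$, such that for $i<n$:

- (W1) $N_i\subseteq W_i$;
- (W2) $W_{i+1}\subseteq\pi_i(W_i)\cup H_{i+1}$;
- (W3) $\pi_i\big(W_i\setminus(H_i\cup N_i)\big)\subseteq W_{i+1}$.

Its *cost* is $\max_i|D_i|$, where
$$D_i=(W_i\setminus H_i)\cup\{u\in H_i: i<n,\ \pi_i(u)\in W_{i+1}\setminus H_{i+1}\}.$$

For a set $X$ of nodes of $G_n$, let $\mathrm{gh}(\sigma,X)$ be the least number of ghosts that make $\sigma$ coherent and leave $X$ held at the end. If $X$ is the set needed by a further letter $a$, this number is $\mathrm{gh}(\sigma a)$.

**Lemma 2.** A window sequence with $W_n\subseteq H_n\cup X$ has cost at most $\mathrm{gh}(\sigma,X)$. Some window sequence with $W_n=H_n\cup X$ attains this bound.

*Proof.* Take ghost assignments witnessing $\mathrm{gh}(\sigma,X)$. By backward induction, all of $W_i$ is held just before $a_{i+1}$, or at the end if $i=n$. Indeed, $H_i\cup N_i$ is held, and the other nodes are held by (W3) and (†). So ghosts hold $W_i\setminus H_i$.

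Suppose $u\in H_i$ and $\pi_i(u)\in W_{i+1}\setminus H_{i+1}$. Then $a_{i+1}$ is an assignment, so it merges no nodes. The ghost holding $\pi_i(u)$ cannot have received it after $a_{i+1}$, so it already held $u$. Hence ghosts hold all of $D_i$, which proves the first claim.

For the second, put $N_n=X$. Call a node of $G_i$ *live* if its image lies in $N_j$ for some $j\ge i$. Let $W_i$ consist of $H_i$ and the live nodes. Conditions (W1) and (W3) are immediate. Condition (W2) holds because fresh nodes lie in $H_{i+1}$ and preimages of live nodes are live.

We have $D_0\subseteq H_0$, and (W2) gives $D_{i+1}\setminus H_{i+1}\subseteq\pi_i(D_i)$. So $\max_i|D_i|$ ghosts can hold $D_i$ at every time $i$: keep one ghost on each node of $D_i\setminus H_i$, and copy the remaining nodes from program variables. ∎

**Lemma 3.** Let $Z_i$ be the set of nodes reachable from $H_i$. Then $\mathrm{gh}(\sigma)\le\max_i|Z_i|$.

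*Proof.* We have $N_i\subseteq Z_i$, and only nodes of $Z_i$ are merged. The set $\pi_i(Z_i)$, together with the fresh node if there is one, contains $H_{i+1}$ and is closed under $\to$. So a node outside $Z_i$ has its image outside $Z_{i+1}$, and is never needed. With $X=\varnothing$, the windows of live nodes therefore satisfy $D_i\subseteq W_i\subseteq Z_i$. ∎

Fix $k$ and put $w=|V|+k+1$. A *certificate* for $\sigma a$ is a window sequence for $\sigma$ of cost greater than $k$, with all $|W_i|\le w$, that satisfies the following *final condition*. Every node of $W_n\setminus H_n$ is either recomputed by $a$ or, when $a$ is an equality assume, reachable from an operand of $a$ by a path inside $W_n$.

**Lemma 4.** If $\sigma a$ has a certificate, then $\mathrm{gh}(\sigma a)>k$. If $P$ is not $k$-coherent, then some partial execution of $P$ has a certificate.

*Proof.* The first claim follows from Lemma 2. For the second, choose a partial execution with $\mathrm{gh}(\sigma)\le k<\mathrm{gh}(\sigma a)$. Starting from $X=\varnothing$, add the nodes needed by $a$ one at a time. If $a$ is an assume, use breadth-first order from its operands.

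Each addition raises $\mathrm{gh}(\sigma,X)$ by at most one, since an extra ghost can save a term of the added node and keep it. Stop when the value is $k+1$. The optimal window sequence of Lemma 2 is a certificate. ∎

### 3.2 Summaries

The *core* of a graph with a window $W$ records three things:

- (S1) the node held by each program variable;
- (S2) for each $f$ and each tuple over $W$, whether the edge is absent, has its value outside $W$, or has a specified value in $W$;
- (S3) the relation $\to$ on $W$, and which nodes of $W$ have a successor outside $W$.

As Govind, Shoham and Gurfinkel observed [2], such information is insufficient when $r\ge2$. If $v=f(u,t)$ and $v'=f(u',t)$, then merging $u$ with $u'$ merges $v$ with $v'$, even after $t$ has left the window.

Call two edges $f(\mathbf u)=v$ and $f(\mathbf u')=v'$ *eligible* if $v,v'\in W$, and $u_j,u'_j\in W$ whenever $u_j\ne u'_j$. They yield the *clause*
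$$\bigwedge_{j:\,u_j\ne u'_j}u_j\approx u'_j\ \Longrightarrow\ v\approx v'.$$
The *summary* is the core together with all these clauses. Its size is polynomial in $|V|+|W|$.

**Lemma 5.** The core of $(G_i,W_i)$ and the next letter determine whether $N_i\subseteq W_i$, and if so they determine $N_i$. In that case, from the summary one can compute in polynomial time the map $\pi_i$ on $W_i$, and the next summary for any $W_{i+1}\supseteq H_{i+1}$ satisfying (W2). Moreover:

1. Clauses influence the map and the next core only at an equality assume. There, the kernel of $\pi_i$ on $W_i$ is the least equivalence that relates the operands and satisfies the clauses.
2. The next clause set consists of clauses *created* from the core and the letter, and of the *descendants* of old clauses. A descendant is obtained by renaming along $\pi_i$ and deleting premises $u\approx u$. Clauses mentioning a node outside $W_{i+1}$ are discarded.

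The proof is in the appendix. There we also show that for $r\ge2$ there are $2^{\Omega(w^{2r-1}\log w)}$ summaries of executions over $w$ variables. Waiting for a summary to repeat would therefore give too weak a bound.

### 3.3 Short Witnesses

**Theorem 6.** Suppose $P$ is not $k$-coherent, and let $w=|V|+k+1$. Then $P$ has a partial execution $\rho$ with $\mathrm{gh}(\rho)>k$ and $|\rho|\le O(|P|)\,2^{\varphi(w)}$. Here $\varphi$ depends only on $\Sigma$, and
$$\varphi(w)=(q+o(1))\,w^r\log w\quad(r\ge2),\qquad \varphi(w)=O(w\log w)\quad(r=1).$$

*Proof.* By Lemma 4, we may choose a shortest partial execution $a_1\cdots a_na$ that has a certificate. Fix the certificate, a run of the NFA, and a numbering of each $W_i$ by $1,\dots,|W_i|$. Let $C_i$ be the clause set at time $i$. We replace $C_i$ by two smaller pieces of information about the future.

*Future merges.* Let $K_i$ be the set of kernels of the maps $W_i\to G_t$, for $i\le t\le n$. It is a chain of equivalences on $W_i$. Each of them satisfies $C_i$, because in $G_t$ edges with the same symbol and arguments have the same value.

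*Clauses used.* At each equality assume, compute the equivalence of Lemma 5(1) by first relating the operands and then repeatedly *firing* a clause whose premises hold and whose conclusion does not. Fix these computations. For every firing after time $i$ of a clause that descends from $C_i$, over zero or more steps, choose one ancestor in $C_i$. Let $U_i$ be the set of chosen ancestors. Each such firing joins two blocks that both contain images of nodes of $W_i$. Hence $|U_i|<w$.

The *profile* of time $i$ consists of the NFA state, the core, $K_i$, $U_i$, and one bit saying whether $|D_{i'}|>k$ for some $i'<i$.

*Profiles do not repeat.* Suppose $i<j$ have the same profile, and identify $W_i$ with $W_j$ by the numbering. Replay $a_{j+1}\cdots a_n$ from the summary at time $i$, making the original choices of windows. We show by induction that the replay has the same cores and maps as the original run from time $j$.

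As long as it does, both runs create the same clauses. They differ only in that the replay carries the descendants of $C_i$ in place of those of $C_j$. By Lemma 5, it suffices to consider an equality assume $a_{t+1}$. Let $E$ be its equivalence in the original run, and $E'$ its equivalence in the replay.

- Every clause fired in computing $E$ descends from a clause created after time $j$, or from $U_j=U_i\subseteq C_i$. It is therefore present in the replay. So $E\subseteq E'$.
- The equivalence $E$ satisfies the descendants of the clauses created after time $j$. Its pullback to $W_j$ is the kernel of $W_j\to G_{t+1}$. This kernel lies in $K_j=K_i$, so it satisfies $C_i$. Thus $E$ also satisfies the descendants of $C_i$. So $E'\subseteq E$.

This completes the induction.

The word $a_1\cdots a_ia_{j+1}\cdots a_na$ is a partial execution, because the NFA states agree. Conditions (W1)–(W3), the sizes $|D_t|$ and the final condition depend only on the letters, cores and maps, so they are preserved. Since the bits agree, some time $t$ with $|D_t|>k$ lies outside $[i,j)$. The shorter word therefore has a certificate, a contradiction.

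*Counting profiles.* A chain $K_i$ is described by fewer than $w$ merges of pairs and at most $w$ separators. The set $U_i$ has fewer than $w$ of the $w^{O(1)}$ possible clauses. So $|W_i|$, (S1), $K_i$ and $U_i$ take $O(w\log w)$ bits.

Item (S2) takes $(qw^r+O(w^{r-1}))\log(w+2)$ bits. Item (S3) takes $O(w^2)$ bits, and is determined by (S2) when $r=1$. Since $n+1$ is at most the number of profiles, the bound follows. ∎

**Corollary 7.** Suppose $\gamma_P$ is unbounded. If $r\ge2$, then $\gamma_P(n)\ge(1-o(1))\Lambda(n)$. If $r=1$, then $\gamma_P(n)\ge\kappa_1\Lambda(n)$ for all large $n$, where $\kappa_1>0$ depends only on $\Sigma$.

*Proof.* Note that $q\Lambda(n)^r\log\Lambda(n)\sim\log n$. Fix $\kappa>0$ and suppose $\gamma_P(n)\le\kappa\Lambda(n)$ for infinitely many $n$. For each such $n$, apply Theorem 6 with $k=\lfloor\kappa\Lambda(n)\rfloor$. The witness must be longer than $n$.

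For $r\ge2$ this gives $\log n\le(\kappa^r+o(1))\log n$, so $\kappa\ge1$. For $r=1$ it gives $\log n\le(O(\kappa)+o(1))\log n$, which bounds $\kappa$ away from zero. ∎

## 4 Undecidability at the Threshold

Let $\Sigma$ be rich, with unary symbols $s,p,c$. Let $\mathcal F$ be the set of symbols of arity $r$ if $r\ge2$, and a set containing one further unary symbol if $r=1$. Fix an integer $B\ge1$.

### 4.1 Array Programs

An *array program* is a deterministic while program with a modulus $m$, initially $1$. It has finitely many counters over $\mathbb Z_m$. It also has an array $T_{F,\mathbf j}:\mathbb Z_m^r\to\mathbb Z_m$ for each $F\in\mathcal F$ and $\mathbf j\in\{0,\dots,B-1\}^r$. All values start at zero.

The program can reset, copy and increment counters, test them for zero, and read and write array entries. The instruction **grow** increases $m$ by one and resets all values to zero. Loops over $\mathbb Z_m$, decrement, addition and equality of counters can be programmed with auxiliary counters. Let $\mu(n)$ be the modulus after $n$ steps, or at termination if that comes first.

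**Lemma 8.** An array program $\mathcal A$ can be translated in polynomial time into an uninterpreted program $P$, whose variables $V$ depend only on $\Sigma$, $B$ and the counters of $\mathcal A$, such that:

1. $P$ has a feasible complete execution if and only if $\mathcal A$ halts.
2. $\gamma_P(n)\le(B+1)\mu(n)+|V|+4$.
3. If $\mathcal A$ reaches modulus $m$, then some feasible partial execution of $P$ needs at least $m-|V|$ ghosts.

Thus about $(B+1)m$ ghosts support $|\mathcal F|(Bm)^r$ rewritable digits in base $m$. We prove the lemma in the next two subsections.

### 4.2 The Construction

**Rings.** A variable $d$ holds a *sink* node $\omega$, with $f(\omega,\dots,\omega)=\omega$ for every $f$. A *ring* of size $m$ is a set of distinct nodes $e_i\ne\omega$, for $i\in\mathbb Z_m$, with
$$s(e_i)=e_{i+1},\qquad p(e_0)=\omega,\qquad p(e_i)=e_0\quad(i\ne0).$$

**Lemma 9.** Let $R$ be a ring. Merging two distinct nodes of $R\cup\{\omega\}$ merges $\omega$ with all of $R$, and with every node obtained from $R$ along unary edges.

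*Proof.* If two ring nodes merge, then applying $s$ repeatedly merges $e_0$ with some $e_i$, $i\ne0$. Applying $p$ then merges $\omega$ with $e_0$. So in every case some ring node merges with $\omega$. All unary symbols fix $\omega$, and the claim follows. ∎

**Choice.** Reserve two variables $z,z'$, and let *flip* be $z:=s(z);\ z':=p(z)$. We use the abbreviations

- $S_1+S_2$ for "flip; **if** $(z=z')$ $S_1$ **else** $S_2$";
- $S^*$ for "flip; **while** $(z\ne z')$ {$S$; flip}".

Every flip creates two fresh nodes, so every sequence of choices is feasible. These nodes share no edge with the rest of the graph. At most two nodes are reachable from $z$ and $z'$ at any time. From now on we omit them and their variables.

**Equations.** The statement $\langle t=t'\rangle$ evaluates both terms in temporary variables, assumes that they are equal, and then copies $d$ into all temporaries. The statement $\langle t\ne t'\rangle$ is analogous. Put
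$$\mathrm{cell}(F,\mathbf j,\mathbf x,y)=\big\langle F(c^{j_1}(x_1),\dots,c^{j_r}(x_r))=c^{\max\mathbf j}(y)\big\rangle .$$

**Representing a state.** A state of $\mathcal A$ is represented by disjoint rings $R_0,\dots,R_{B-1}$ of size $m$, where $R_j=\{e^j_i:i\in\mathbb Z_m\}$.

- We have $c(e^j_i)=e^{j+1}_i$ for $j<B-1$. No $c$-edge leaves the last ring.
- A variable $o$ holds $e^0_0$. A counter with value $i$ holds $e^0_i$.
- If $T_{F,\mathbf j}[\mathbf i]=v$, there is an edge $F(e^{j_1}_{i_1},\dots,e^{j_r}_{i_r})=e^{\max\mathbf j}_v$.

The value of an array edge lies in the latest ring among its arguments. So no edge leads from a ring to an earlier one, and discarded rings are unreachable.

**Counters and tests.** Reset, copy and increment become $x:=o$, $x:=y$ and $x:=s(x)$. The condition $x=0$ becomes $\langle x=o\rangle$, and $x\ne0$ becomes $\langle p(x)=o\rangle$. Conditionals and loops are expressed with these equations, $+$ and $*$, as in Section 2.1. All loops and comparisons below are translated in this way, using auxiliary counters.

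**Reading.** The instruction $y:=T_{F,\mathbf j}[\mathbf x]$ becomes
$$y':=o;\quad (y':=s(y'))^*;\quad \mathrm{cell}(F,\mathbf j,\mathbf x,y');\quad y:=y'.$$

**Adding a ring.** When the rings are $R_0,\dots,R_{b-1}$, the routine $\mathrm{Extend}_b$ builds $R_b$. For every $x\in\mathbb Z_m$ it executes
$$\langle s(c^b(x))=c^b(s(x))\rangle;\qquad\langle p(c^b(x))=c^b(p(x))\rangle .$$
It ends with $\langle c^b(o)\ne d\rangle$.

**Writing.** The instruction $T_{F,\mathbf j}[\mathbf x]:=y$ replaces the rings one at a time. It runs the following rounds for $\ell=0,\dots,B-1$.

1. Run $\mathrm{Extend}_B$.
2. For each $F'\in\mathcal F$, each $\mathbf j'\in\{1,\dots,B\}^r$ with $\max\mathbf j'=B$, and each $\mathbf x'\in\mathbb Z_m^r$:
   - read the entry at position $(F',\mathbf j'\bmod B,\mathbf x')$ into an auxiliary counter $v$;
   - if $F'=F$, $\mathbf j'+\ell\equiv\mathbf j\pmod B$ componentwise, and $\mathbf x'=\mathbf x$, set $v:=y$;
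   - execute $\mathrm{cell}(F',\mathbf j',\mathbf x',v)$.
3. Apply $c$ to $o$ and to every counter. This discards $R_0$ and lowers the ring indices by one.

At the start of round $\ell$, ring position $\mathbf j''$ stores the arrays with index $(\mathbf j''+\ell)\bmod B$. The target entry is overwritten in round $j_1$ at the latest, and all other entries keep their values. After $B$ rounds the original indexing is restored.

**Initializing and growing.** Given only $R_0$, the routine $\mathrm{Init}$ runs $\mathrm{Extend}_1,\dots,\mathrm{Extend}_{B-1}$. It then executes $\mathrm{cell}(F,\mathbf j,\mathbf x,o)$ for all $F,\mathbf j,\mathbf x$.

The instruction **grow** runs $\mathrm{Extend}_B$ with one change. For the $x$ with $x+1=0$, the first equation is replaced by
$$\langle s(s(c^B(x)))=c^B(o)\rangle;\qquad\langle p(s(c^B(x)))=c^B(o)\rangle .$$
This produces a ring of size $m+1$. The program then sets $o:=c^B(o)$, copies $o$ into every counter, and runs $\mathrm{Init}$.

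Finally, $P$ begins with $\langle f(d,\dots,d)=d\rangle$ for every $f$, followed by $\langle s(o)=o\rangle$, $\langle p(o)=d\rangle$ and $\langle o\ne d\rangle$. It copies $o$ into every counter, runs $\mathrm{Init}$, and continues with the translation of $\mathcal A$.

### 4.3 Correctness of the Construction

*Proof of Lemma 8.* Call the equations in tests and reads *checks*, and the other equations *definitions*. A partial execution is *honest* if each of its checks compares a node with itself.

*Honest executions.* We argue by induction along the execution. The left side of each definition is a node just created, which is not an argument of any edge. The definition therefore only sets the value of the edge that created this node. Honest checks change nothing. So the routines build exactly the rings and edges described above, and the execution follows the run of $\mathcal A$.

Conversely, every finite part of that run is followed by some honest execution. Honest executions are feasible, since no ring node merges with $\omega$.

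At any time, the nodes reachable from the variables lie among:

- at most $B+1$ rings, the last possibly unfinished;
- the sink and at most one further fresh node;
- at most $|V|$ initial constants;
- two nodes used for flips.

Every simulated step takes at least one letter. So within the first $n$ letters the rings have size at most $\mu(n)$, and at most $(B+1)\mu(n)+|V|+4$ nodes are reachable.

*Other executions.* Consider the first check that compares distinct nodes. Both lie in $R_j\cup\{\omega\}$ for a finished ring $R_j$. Here $j=0$ for a test, and $j\le B-1$ for a read. By Lemma 9, $R_j$ and all later rings, finished or not, merge with $\omega$. This contradicts the disequality assumed when $R_j$ was built, so the execution and all its extensions are infeasible. Part 1 follows.

Let $Y$ be the image of $R_0\cup\dots\cup R_{j-1}\cup\{\omega\}$ after this check. It contains every node reachable from the variables. We claim that $s$, $p$, $c$ and each $F\in\mathcal F$ have an edge on *every* tuple over $Y$, with value in $Y$.

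For $j=0$ this is the defining property of the sink. For $j>0$ the check was a read, and reads occur only when all array edges over $R_0\cup\dots\cup R_{B-1}$ exist. As $\omega$ is now the image of $R_j$, these edges cover all tuples over $Y$. The unary edges also exist, which proves the claim.

Consequently, whatever path the execution now takes, assignments create no nodes other than those for flips. An equality assume replaces $Y$ by a quotient with the same properties. The bound on reachable nodes therefore persists, and Lemma 3 gives part 2.

For part 3, follow an honest execution until $\mathrm{Init}$ runs on a ring of size $m$. A loop over $\mathbb Z_m$ recomputes all $m$ nodes of this ring. By (†), all of them must be held when the loop starts. ∎

### 4.4 The Reduction

**Theorem 10.** Let $\Sigma$ be rich and $\varepsilon>0$. From a two-counter machine $M$ one can compute a program $P_M$, over a set $V$ of variables independent of $M$, with the following properties.

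1. For all $n\ge n_0$, we have $\gamma_{P_M}(n)\le(1+\varepsilon)\Lambda(n)$ if $r\ge2$, and $\gamma_{P_M}(n)\le\kappa_2\Lambda(n)$ if $r=1$. The constants $n_0$ and $\kappa_2$ do not depend on $M$.
2. $P_M$ has a feasible complete execution if and only if $M$ halts from zero counters.
3. $\gamma_{P_M}$ is bounded if and only if $M$ halts. If $M$ halts after $t$ steps, then $\max_n\gamma_{P_M}(n)\ge t-|V|$.

*Proof.* Take an integer $B\ge2/\varepsilon$. Apply Lemma 8 to the array program that repeats the following steps.

- Execute **grow**.
- Regard the $|\mathcal F|(Bm)^r$ array entries as the digits of a number in base $m$. Increment this number until it returns to zero.
- If $m$ exceeds the number of states of $M$, simulate the first $m-1$ steps of $M$. Stop if $M$ halts within them.

The simulation uses two counters for those of $M$ and one for its state, and none of them overflows. The condition on $m$ is tested by a fixed sequence of increments and zero tests. So the number of counters is independent of $M$.

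If $M$ halts after $t$ steps, the array program halts with a modulus greater than $t$. Otherwise its modulus is unbounded. Lemma 8 now gives parts 2 and 3.

If $m=\mu(n)\ge3$, then the counting loop for modulus $m-1$ has finished within $n$ steps. Hence
$$|\mathcal F|\,\big(B(m-1)\big)^r\log(m-1)\le\log n .$$
For $r\ge2$ we have $|\mathcal F|=q$, so $B\mu(n)\le(1+o(1))\Lambda(n)$, uniformly in $M$. Lemma 8 yields $\gamma_{P_M}(n)\le(1+1/B+o(1))\Lambda(n)$. For $r=1$ the same inequality gives $\mu(n)=O(\Lambda(n))$. ∎

Taking a machine that does not halt shows that Corollary 7 is tight.

**Corollary 11.** Over a rich signature, some program has $\gamma_P=\Theta(\Lambda)$. If $r\ge2$, then for every $\varepsilon>0$ some program satisfies $(1-\varepsilon)\Lambda(n)\le\gamma_P(n)\le(1+\varepsilon)\Lambda(n)$ for all large $n$.

Part 3 of the theorem and the undecidability of halting give the following.

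**Corollary 12.** Over a rich signature, it is undecidable whether a program is $k$-coherent for some $k$. Among programs that are, the least $k$ is not bounded by any computable function of $|P|$. Both statements hold for a fixed, sufficiently large number of program variables.

## 5 Deciding $k$-Coherence

**Theorem 13.** For fixed $\Sigma$, $k$-coherence of $P$ is decidable in space polynomial in $|P|+k$. If $\Sigma$ is rich, the problem is PSPACE-complete for $k$ in unary and EXPSPACE-complete for $k$ in binary.

*Proof.* By Lemma 4, $P$ fails to be $k$-coherent exactly when some partial execution has a certificate. Guess both letter by letter. By Lemma 5, it suffices to store the NFA state, the summary, and whether the cost has exceeded $k$. Savitch's theorem gives the upper bounds.

For hardness, take $B=1$. Fix a deterministic Turing machine that always halts, and consider an input to it. Choose $\ell\ge1$ such that $2^\ell$ exceeds its space bound on this input and its numbers of states and symbols. We can take $\ell$ logarithmic in the input length for a PSPACE machine, and polynomial for an EXPSPACE machine.

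An array program of polynomial size first grows until $2^\ell\equiv0$ and $2^{\ell-1}\not\equiv0\pmod m$. It tests this with $\ell$ doublings, and the test succeeds exactly at $m=2^\ell$. The program then simulates the machine, using an array as the tape. It halts if the machine rejects, and grows forever if the machine accepts. By Lemma 8, its translation is $(2^{\ell+1}+|V|+4)$-coherent exactly when the machine rejects. ∎

**Corollary 14.** Let $\Sigma$ be rich, and consider verification under a promise on $\gamma_P$.

1. Let $r\ge2$ and $0<\varepsilon<1$. Verification is decidable if $\gamma_P(n)\le(1-\varepsilon)\Lambda(n)$ is promised for large $n$, and undecidable if only $\gamma_P(n)\le(1+\varepsilon)\Lambda(n)$ is promised. For $r=1$, the same holds with the factors $\kappa_1/2$ and $\kappa_2$.
2. For any positive function $g$, verification under the promise $\gamma_P=O(g)$ is decidable if and only if $\liminf_n g(n)/\Lambda(n)=0$. In the decidable case, every program satisfying the promise is $k$-coherent for some $k$.

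*Proof.* The undecidable cases follow from Theorem 10. In the other cases $\gamma_P$ is bounded by Corollary 7, so we can find a suitable $k$ with Theorem 13.

It remains to verify a $k$-coherent program, as in [1]. Guess a complete execution with windows of size at most $|V|+k$; such windows exist by Lemma 2. Track the summary and the pairs of window nodes assumed distinct. Only window nodes are ever merged, so this detects exactly the violated disequalities. The search has finitely many states. ∎

## 6 Related Work

The closest work is [1], which introduced coherence, ghost variables and streaming congruence closure. It decides $k$-coherence through an automaton inclusion, in space exponential in the number of variables. It also states undecidability when either coherence condition is dropped. It does not quantify the ghosts that undecidability requires, and it does not address whether the existence of $k$ is decidable. Undecidability with equality guards under Herbrand semantics was shown earlier in [11].

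Govind, Shoham and Gurfinkel [2] found that the automaton of [1] is incorrect for non-unary symbols, and repaired the decidability proof. Our clauses capture the information they identified as missing. Such conditional equalities also occur in the covers of Gulwani and Musuvathi [10]. Our proofs do not use the automaton of [1].

Two later definitions of coherence are more liberal. In [2], only feasible executions are constrained. In [3], an equality assume requires only the nodes that it actually merges to be held. Either change can only lower $\gamma_P$, while Lemma 8(3) uses only a feasible execution, recomputation and (†). So Theorem 10 and Corollary 12 hold under both definitions. We have proved the results of Section 3 only for the original one.

PSPACE-hardness of checking plain coherence is stated in [3]. Coherence has also been extended to heap programs [4], synthesis [5] and regular first-order theories [6]. We know of no earlier study of the growth of $\gamma_P$.

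Gaps between constant and non-constant resources go back to Stearns, Hartmanis and Lewis [7]. The general plan of pumping a shortest witness, and matching the bound with a slow counter, comes from that tradition. Pighizzini and Prigioniero [8] prove an analogue of Corollary 12 for the stack height of pushdown automata. The ingredients particular to our setting are the pair $(K_i,U_i)$ in Theorem 6 and the collapsing rings.

## 7 Conclusions

Over rich signatures, the decidability theorem for $k$-coherent programs is optimal in its use of ghost variables. Every asymptotic budget $O(g)$ either admits only programs that are already $k$-coherent, or makes verification undecidable. The transition occurs at $\Lambda(n)$, with leading constant one when $r\ge2$.

We leave open the leading constant for unary signatures, the threshold for signatures that are not rich, and the corresponding question for recursive programs.

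## Appendix A: Proofs from Section 3

### A.1 Proof of Lemma 1

The set $\mathrm{Terms}(\rho)$ is closed under subterms. Let $E$ be the least equivalence on it that contains the assumed equalities and is closed under the congruence rule for computed terms. Clearly $E\subseteq{\cong_\rho}$.

Make the $E$-classes into an algebra by adding an element $*$ as the value of every application not represented by a computed term. Each computed term evaluates to its class, so the assumed equalities hold. Hence congruent terms have equal values, and $E$ coincides with $\cong_\rho$ on computed terms. This gives the description of the quotient in part 3.

A term congruent to a computed term has a value other than $*$, and then so do all its subterms. This gives part 1, and shows that superterms are reachable. Conversely, composing the edges along a path produces a superterm modulo the congruence. This proves part 2.

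Finally, consider the equivalence that merges all nodes reachable from the operands and no others. If two argument tuples are related but different, both contain a reachable node, so both values are reachable. This equivalence is therefore closed under the rule in part 3, and it contains the least one. ∎

### A.2 Proof of Lemma 5

Write $W=W_i$. For an assignment, (S1) and (S2) give the needed node or show that it lies outside $W$. For an equality assume, explore from the operands inside $W$ using (S3). Then $N_i\subseteq W$ exactly when no node visited has a successor outside $W$. In that case the visited set is $N_i$.

Suppose $N_i\subseteq W$. We first update the summary to the window $\pi_i(W)\cup H_{i+1}$, and then shrink it.

*Copies, recomputations and disequalities.* At most (S1) changes.

*A fresh node.* Add the node and its edge to the core. The new node is not an argument of any edge. The arguments of the new edge lie in $W$, so any old edge eligible with it has its arguments and value in $W$. The new clauses can therefore be read from (S2).

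*An equality assume.* Let $E$ be the least equivalence on $W$ that relates the operands and satisfies the clauses. The kernel of $\pi_i$ has both properties, so it contains $E$. In particular, $E$ merges only nodes of $N_i$.

Extend $E$ by the identity outside $W$. Suppose two $f$-edges have $E$-related but different argument tuples. Their differing arguments lie in $N_i$, so their values lie in $N_i\subseteq W$. The edges are therefore eligible, and $E$ relates their values. By Lemma 1, $E$ is the kernel of $\pi_i$.

Every edge of the new graph is the image of an old edge, and no node outside $W$ is merged. So the new core is the quotient of the old one. For the same reason, two edges are eligible exactly when their images are. The new clauses are thus the descendants of the old ones.

*Shrinking.* In (S2), delete the tuples that mention removed nodes, and mark removed values as outside. In (S3), mark the predecessors of removed nodes as having a successor outside. A pair of edges remains eligible exactly when its clause mentions only retained nodes. ∎

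### A.3 The Number of Summaries

Let $r\ge2$. Take disjoint sets $A_1,\dots,A_{r-1}$, $A'_1,\dots,A'_{r-1}$, $X$ and $Y$ of $\ell$ variables each, and two more variables $z,t$. This makes $w=2r\ell+2$ variables. Let $F$ be a symbol of arity $r$.

For a function $\psi:\prod_jA_j\times\prod_jA'_j\times X\to Y$, let $\rho_\psi$ execute the following for every triple $(\mathbf u,\mathbf u',x)$:
$$z:=F(z,\dots,z);\ \ t:=F(\mathbf u,z);\ \ \mathbf{assume}(t=x);\ \ t:=F(\mathbf u',z);\ \ \mathbf{assume}\big(t=\psi(\mathbf u,\mathbf u',x)\big).$$
Every assignment creates a fresh node, and the operands of the assumes have no successors. So $\rho_\psi$ is coherent.

Now fix $\mathbf u,\mathbf u'$ and append $\mathbf{assume}(u_j=u'_j)$ for all $j$. These letters need only their operands and nodes of $X\cup Y$, so coherence is preserved. Edges from different triples have different last arguments. The only resulting merges in $X\cup Y$ are therefore those generated by joining each $x$ with $\psi(\mathbf u,\mathbf u',x)$.

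Hence the summary of $\rho_\psi$, with the held nodes as window, determines $\psi$. There are $\ell^{\ell^{2r-1}}=2^{\Omega(w^{2r-1}\log w)}$ choices of $\psi$. ∎
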